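\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}

\newcommand{\PF}{\textsc{BO-WSP-PF}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\Bell}{\mathcal{B}}

\title{The bi-objective workflow satisfiability problem\\ in organizations with few patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bi-objective workflow satisfiability problem, $k$ steps are assigned to users, and the cost of violated authorizations is traded against the cost of violated constraints. Crampton, Gutin, Karapetyan and Watrigant showed how to compute a Pareto front in time $O^*(2^{k\log_2 k})$ if the constraints are user-independent, that is, if they depend only on which steps share a user.

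In this paper the users carry arbitrary unary and binary relations, and a constraint may depend in any way on the pattern that these relations induce on the steps. We prove that if, for every $j$, the $j$-tuples of users have at most $g^j j!$ patterns, then a Pareto front can be computed in time $O^*(2^{O(k\log(gk))})$. User-independent constraints satisfy this condition with $g=1$. The algorithm is deterministic, accepts weights written in binary, and needs no decomposition of the relations. Its exponent is optimal up to a constant factor.

Consequently, the problem is fixed-parameter tractable whenever the number of patterns is at most $2^{(1+o(1))j\log_2 j}$. For every $\varepsilon>0$, it can be W[1]-hard with $2^{(1+\varepsilon)j\log_2 j}$ patterns. Using a recent decomposition theorem, we also obtain fixed-parameter tractability when the users form a graph from any fixed monadically dependent class.
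\end{abstract}

\section{Introduction}\label{sec:intro}

A workflow divides a business process into steps, each of which has to be carried out by some user. An authorization policy says who may carry out each step, and constraints say which combinations of users are acceptable. The Workflow Satisfiability Problem (WSP) asks for a plan, meaning an assignment of users to steps, that obeys both. If there is no such plan, the process may still have to run. One then charges for each violation and studies the trade-off between the two kinds of charge.

Crampton, Gutin, Karapetyan and Watrigant~\cite{CGKW} proved that the whole trade-off, the Pareto front, can be computed in time $O^*(2^{k\log_2 k})$ for $k$ steps, provided that all constraints are user-independent (UI). A UI constraint sees only the \emph{pattern} of a plan, which records the pairs of steps that receive the same user. Their proof has two ingredients. There are at most $k!$ patterns, and a cheapest plan with a given pattern is a minimum weight matching.

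Many natural rules are not UI. Consider an audit in which no two inspectors may lie on the same chain of command, and the report must be signed by someone senior to most of the inspectors. The penalty may depend on the number of offending pairs. This rule still ignores the names of the users. It depends on a richer pattern, which also records who is senior to whom. If the reporting lines form a tree, there are only $2^{O(k)}k!$ such patterns, so the first ingredient survives. The second does not: the user chosen for one step now restricts the choices for the others in a way that a matching does not capture.

We show that the first ingredient is enough by itself, provided that it holds for tuples of every length. We call a set of users with unary and binary relations an \emph{organization}. Its \emph{growth} is the least positive integer $g$ such that the $j$-tuples of users have at most $g^j j!$ patterns for all $j$. For weighted constraints that depend only on the pattern, our contributions are as follows.
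\begin{itemize}
\item In every organization, a Pareto front can be computed in time $O^*(2^{O(k\log(gk))})$ (Theorem~\ref{thm:main}). The proof is self-contained.
\item The problem is fixed-parameter tractable (FPT) for every family of organizations with at most $2^{(1+o(1))j\log_2 j}$ patterns of $j$-tuples (Corollary~\ref{cor:few}).
\item The exponent in Theorem~\ref{thm:main} is optimal up to a constant factor. The term $o(1)$ in Corollary~\ref{cor:few} cannot be replaced by a positive constant unless $\mathrm{FPT}=\mathrm{W[1]}$ (Theorem~\ref{thm:tight}).
\item Together with a decomposition theorem from~\cite{DMPT}, our method shows that the problem is FPT on every monadically dependent class of graphs (Theorem~\ref{thm:dependent}).
\end{itemize}
The constant hidden in our general exponent is larger than the constant $1$ of~\cite{CGKW}. Nothing is lost in the case treated there: our method runs in time $O^*(2^{k\log_2 k})$ for UI constraints, and also when the users are divided into any fixed number of nested levels of departments (Proposition~\ref{prop:nested}).

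Section~\ref{sec:defs} contains definitions and discusses earlier work. In Section~\ref{sec:front} we state the results and reduce them to two lemmas, which are proved in Sections~\ref{sec:solve} and~\ref{sec:decomp}. Section~\ref{sec:conclusion} lists open questions. The lower bounds are proved in the appendix.

\section{Definitions and related work}\label{sec:defs}

We write $[j]=\{1,\dots,j\}$. The notation $O^*(\cdot)$ hides factors polynomial in the input size. A problem is FPT if it can be solved in time $O^*(f(k))$ for some function $f$, which we do not require to be computable.

\subsection{The bi-objective workflow satisfiability problem}

We use the model of~\cite{CGKW}, leaving out the order on the steps, which has no effect on this problem. Let $S$ be a set of $k\ge2$ steps and $U$ a set of $n\ge2$ users. A \emph{plan} is a map $\pi:S\to U$, and a \emph{partial plan} is a map from a subset of $S$ to $U$.

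Each constraint $c$ in a set $C$ assigns a rational weight $\omega_c(\pi)\ge0$ to each plan, and this weight is zero exactly when $\pi$ satisfies $c$. A rational number $\omega(T,u)\ge0$ gives the cost of letting user $u$ perform exactly the steps in $T\subseteq S$, where $\omega(\emptyset,u)=0$. All these weights are computable in polynomial time. The two objectives are
\[
\omega_C(\pi)=\sum_{c\in C}\omega_c(\pi)\qquad\text{and}\qquad
\omega_A(\pi)=\sum_{u\in U}\omega(\pi^{-1}(u),u).
\]
A plan is \emph{Pareto optimal} if no plan is at least as good in both objectives and better in one. A \emph{Pareto front} contains one plan for each pair of values attained by a Pareto optimal plan. The problem of computing a Pareto front is denoted by \PF. It includes WSP, which asks whether both objectives can be zero when every unauthorized assignment has positive cost.

\subsection{Organizations and invariant constraints}

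\begin{df}
An \emph{organization} is a map $\tau$ from $U\times U$ onto a set $\Lambda$ of \emph{labels}, such that no label occurs both at a pair $(u,u)$ and at a pair of distinct users. The \emph{pattern} of a map $\pi:T\to U$ is the matrix $\bigl(\tau(\pi(s),\pi(s'))\bigr)_{s,s'\in T}$. A constraint $c$ is \emph{$\tau$-invariant} if $\omega_c(\pi)$ depends only on the pattern of $\pi$.
\end{df}

The table of $\tau$ is part of the input. Any collection of unary and binary relations on $U$ gives an organization: let $\tau(u,v)$ record whether $u=v$ and which relations hold for $u$ and $v$. In particular, a graph is an organization with at most three labels. There is no restriction on the number of constraints or on the number of steps that each involves.

\begin{df}
Let $N_j$ be the number of patterns of maps $[j]\to U$. The \emph{growth} of $\tau$ is the least positive integer $g$ such that $N_j\le g^j j!$ for all $j\ge1$.
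\end{df}

We always have $g\le n$ and $|\Lambda|\le N_2\le 2g^2$. Here are some organizations of small growth.
\begin{enumerate}
\item If $\tau$ records only equality, the invariant constraints are the UI constraints. Then $N_j$ is at most the Bell number $\Bell_j\le j!$, so $g=1$.
\item Let $\sim_0$ be equality, and let $\sim_1,\dots,\sim_r$ be successively coarser equivalence relations. Let $\tau(u,v)$ be the least $i$ with $u\sim_i v$, or $r+1$ if there is none. We call this organization \emph{nested of depth $r$}. Its invariant constraints include the class-independent constraints of~\cite{CI}. Order $U$ so that all classes are intervals. A pattern is determined by a permutation that sorts the tuple and by the labels of consecutive entries, so $g\le r+2$.
\item A class of graphs or binary structures that is closed under induced substructures is \emph{small} if, for some integer $b$ and all $p$, it has at most $b^p p!$ members on the set $[p]$. Its members have growth at most $2b$, because $[j]$ has at most $2^j j!$ ordered partitions. Ancestor orders of rooted forests form a small class. So do the graphs of any proper minor-closed class and, more generally, of bounded twin-width~\cite{TW2}. There are also small classes of unbounded twin-width~\cite{TW7}.
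\item Adding an arbitrary partition of the users into $q$ named roles multiplies the growth by at most $q$.
\end{enumerate}

\subsection{Related work}

\subsubsection{Tractable classes of workflow constraints}

Wang and Li~\cite{WL} introduced the parameter $k$ and showed that WSP is W[1]-hard. For UI constraints, FPT algorithms were given for the decision problem in~\cite{Cohen}, for the sum of the two objectives in~\cite{Valued}, and for the Pareto front in~\cite[Theorem~1]{CGKW}. Gutin and Wahlstr\"om~\cite{GW} gave a matching lower bound for the decision problem, conditional on the Strong Exponential Time Hypothesis.

Beyond UI constraints, the decision problem is known to be FPT for certain seniority constraints~\cite{Seniority}, for nested class-independent constraints~\cite{CI}, and for a limited number of constraints of small branching factor~\cite{KG}. Each of these results uses the particular form of its constraints.

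\subsubsection{Finding tuples in restricted structures}

Finding a plan with a given pattern is a form of induced subgraph isomorphism. On graphs of bounded twin-width this problem can be solved in time $2^{O(k\log k)}n$ if a contraction sequence is supplied~\cite{TW3}.

Dreier, M\"ahlmann and Toru\'nczyk~\cite{DMT} recently proved that first-order model checking is FPT on monadically dependent classes. These are the classes in which first-order logic with vertex colours cannot encode all graphs, and they include the small classes of graphs~\cite{Flip}. Their theorem decides whether an authorized plan with a given pattern exists. It does not treat weights, and it leaves the dependence on the parameter unspecified. For weights written in unary, Gerhard \emph{et al.}~\cite{Gerhard} optimize over tuples defined by existential formulas on the narrower monadically stable classes.

Our decompositions are a variant of the construction sequences of Dreier and Toru\'nczyk~\cite{DT}. Dreier, M\"ahlmann, Pilipczuk and Toru\'nczyk~\cite{DMPT} compute such sequences, of width $n^{o(1)}$ for each fixed radius, on monadically dependent classes. Like them, we use logarithmically many nested sets and enlarge a set whenever a condition fails. We need bounds that are explicit in the radius and the growth, and we obtain them by an encoding argument (Lemma~\ref{lem:count}). Lemma~\ref{lem:classes} is a version of the neighbourhood complexity bound of Bonnet, Duron, Sylvester and Zamaraev~\cite{BDSZ}, which has since been sharpened for small classes~\cite{SZZ}. Lemma~\ref{lem:reps} is in the spirit of Welzl's spanning trees with low crossing number~\cite{Welzl}.

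\section{The Pareto front for invariant constraints}\label{sec:front}

\subsection{Optimizing in an arbitrary organization}

\begin{thm}\label{thm:main}
Given an organization $\tau$ of growth $g$ and an instance in which all constraints are $\tau$-invariant, we can solve \PF{} deterministically in time $O^*(2^{O(k\log(gk))})$. The hidden constants are absolute, and $g$ need not be given.
\end{thm}

The algorithm gradually forgets the differences between users. It keeps track of the pairs whose label cannot be recovered from what remains.

\begin{df}\label{def:decomp}
A \emph{layer} consists of a partition of $U$ into \emph{cells} and a simple graph on $U$, whose edges are called \emph{links}. We require that for all cells $X$ and $Y$, possibly equal, all pairs $(x,y)\in X\times Y$ of distinct unlinked users have the same label. If there is such a pair, its label is the \emph{default} of $(X,Y)$.

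A \emph{decomposition of width $w$}, where $w\ge2$, is a sequence of layers such that:
\begin{enumerate}
\item[(D1)] the cells of the first layer are singletons, each cell of a later layer is a union of at most $w$ cells of the preceding layer, and the last layer has at most $w$ cells;
\item[(D2)] in each layer, for each user $x$ and each $\ell\in[2k]$, the walks along $\ell$ links that start at $x$ pass through at most $w^\ell$ different sequences of cells.
\end{enumerate}
\end{df}

Throughout, $L=\lceil\log_2 n\rceil+2$. Note that $L\ge3$.

\begin{lemma}\label{lem:solve}
Given a decomposition of $\tau$ of width $w$, we can solve \PF{} with $\tau$-invariant constraints in time $O^*(N_k|\Lambda|^{2k}(wk)^{O(k)})$. If no link joins different cells, then $(wk)^{O(k)}$ can be replaced by $w^{O(k)}$.
\end{lemma}

\begin{lemma}\label{lem:decomp}
Given $k$ and an organization of growth $g$, we can compute a decomposition of width $(gkL)^{O(1)}$ with at most $nL+1$ layers in time $O^*((gkL)^{O(k)})$.
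\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $N_k\le(gk)^k$ and $|\Lambda|\le2g^2$. The two lemmas therefore give total time $O^*((gkL)^h)$ for an integer $h=O(k)$. Finally, $L^h\le h!\,e^L\le k^{O(k)}n^{O(1)}$.
\end{proof}

\subsection{Consequences and limits}

On every small class, Theorem~\ref{thm:main} gives time $O^*(2^{O(k\log k)})$. A weaker bound on the number of patterns still gives tractability.

\begin{cor}\label{cor:few}
Fix a function $F(j)=2^{(1+o(1))j\log_2 j}$. Then \PF{} with invariant constraints is FPT on the organizations that satisfy $N_j\le F(j)$ for all $j$.
\end{cor}

\begin{proof}
For each $k$ there is $b_k\ge3$ such that $F(j)\le(b_kj^{1/k})^j j!$ for all $j$. We use this bound for $j\le n$. For $j>n$ we use $N_j\le n^j\le e^j j!$. Hence $g\le\lceil b_kn^{1/k}\rceil$, and $g^{O(k)}\le b_k^{O(k)}n^{O(1)}$.
\end{proof}

The case $r=0$ of the next statement is Theorem~1 of~\cite{CGKW}.

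\begin{prop}\label{prop:nested}
For each fixed $r\ge0$, we can solve \PF{} with invariant constraints in time $O^*(2^{k\log_2 k})$ on nested organizations of depth $r$.
\end{prop}

\begin{proof}
Let $\sim_{r+1}$ have the single class $U$. Start with singletons. For $i=1,\dots,r+1$, merge two cells at a time within the classes of $\sim_i$ until these classes are the cells. In each layer, link two users exactly when they share a cell. All pairs from two given different cells have the same label, so this is a decomposition of width $2$. Lemma~\ref{lem:solve} gives time $O^*(2^{O(k)}N_k)$.

Now $N_k$ is at most the number of sequences of $r+1$ partitions of $[k]$ in which each refines the next. The exponential generating function of these numbers is the $(r+2)$-fold iterate of $e^z-1$, which is entire. Thus $b^kN_k=O(k!)$ for every constant $b$.
\end{proof}

Lemma~\ref{lem:solve} also applies to decompositions obtained in other ways. A \emph{construction sequence} of a graph~\cite{DT} starts with the partition into singletons and no resolved pairs. Each operation either merges two parts, or resolves all unresolved pairs between two parts (possibly equal), declaring them all edges or all non-edges. At the end there is one part and every pair is correctly resolved. The \emph{radius-$r$ width} is the largest number of parts that, at any moment, can be reached from one vertex along at most $r$ resolved pairs.

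We use the following result of~\cite[Theorem~1.1]{DMPT}, in the form stated in~\cite[Theorem~3.1]{DMT}. For every monadically dependent class $\mathcal C$ of graphs and every $r$, a construction sequence of radius-$r$ width $n^{o(1)}$ can be computed for an $n$-vertex graph in $\mathcal C$ in time $O_{\mathcal C,r}(n^{3+o(1)})$.

\begin{thm}\label{thm:dependent}
Let $\mathcal C$ be a monadically dependent class of graphs. There is a function $f$ such that, for every $k$, we can solve \PF{} with $k$ steps and invariant constraints in time $O^*(f(k))$ on the organizations in $\mathcal C$.
\end{thm}

\begin{proof}
Compute a construction sequence whose radius-$2k$ width is at most $w=O_{\mathcal C,k}(n^{1/k})$, with $w\ge2$. At each moment, take the parts as cells and the resolved pairs as links. The unresolved pairs between two cells will all be resolved by the same operation, so they have the same label. A walk of length at most $2k$ from a given vertex has at most $w$ choices for each of its cells. We thus have a decomposition of width $w$. Apply Lemma~\ref{lem:solve}, noting that $|\Lambda|\le3$, $N_k\le3^{k^2}$ and $w^{O(k)}=O_{\mathcal C,k}(n^{O(1)})$.
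\end{proof}

The following lower bounds are proved in Appendix~\ref{app:tight}.

\begin{thm}\label{thm:tight}
\begin{enumerate}
\item[(a)] For all $g$ and $k$, there is an instance with $k$ steps, an organization of growth at most $g$ and invariant constraints whose Pareto front has $\max\{g^k,\Bell_k\}=2^{\Omega(k\log(gk))}$ plans.
\item[(b)] For every $\varepsilon>0$, there are an integer $j_0$ and a family of organizations with $N_j\le2^{(1+\varepsilon)j\log_2 j}$ for all $j\ge j_0$ on which WSP with invariant constraints is W[1]-hard.
\end{enumerate}
\end{thm}

\section{Optimizing along a decomposition}\label{sec:solve}

In this section we prove Lemma~\ref{lem:solve}. The main task is to replace the matching computation of~\cite{CGKW}.

\subsection{A cheapest plan with a given pattern}

\begin{lemma}\label{lem:pattern}
Suppose we are given a decomposition of width $w$, a non-empty set $S'\subseteq S$, a matrix $P\in\Lambda^{S'\times S'}$ and rational costs $\gamma(s,u)$. In time $O^*((wk)^{O(k)})$ we can find a map $\pi:S'\to U$ with pattern $P$ that minimizes $\sum_s\gamma(s,\pi(s))$, or report that no map has pattern $P$. If no link joins different cells, the time is $O^*(w^{O(k)})$.
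\end{lemma}

\begin{proof}
A \emph{placement} in a layer is a map $\phi$ from a non-empty set $T\subseteq S'$ to the cells. A partial plan $\pi:T\to U$ \emph{realizes} $\phi$ if $\pi(s)\in\phi(s)$ for all $s\in T$ and the pattern of $\pi$ is the restriction of $P$ to $T$. Fix orders on $S$ and $U$. Compare partial plans with the same domain by cost, breaking ties lexicographically. If $\phi$ is realizable, let $\opt(\phi)$ be its least realization.

Replacing a restriction of a partial plan by a smaller one makes the whole partial plan smaller. Hence, for $\emptyset\ne K\subsetneq T$,
\begin{equation}\label{eq:union}
\text{if }\ \opt(\phi|_K)\cup\opt(\phi|_{T\setminus K})\ \text{ realizes $\phi$, then it equals $\opt(\phi)$.}
\end{equation}
A realizable placement is \emph{prime} if this union fails to realize it for every such $K$. A \emph{table} for a layer is a list of realizable placements, with their optima, that includes all prime placements. To \emph{evaluate} a placement is to find its optimum or to determine that it is not realizable.

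\medskip\noindent\emph{Evaluation.}
Given a table for a layer, we can evaluate any placement $\phi$ in that layer in time $O^*(3^k)$. We process the restrictions of $\phi$ in order of size. If a restriction is in the table, we read off its optimum. Otherwise we try all splits of its domain into two parts and apply~\eqref{eq:union}. If no split works, the restriction is not realizable.

We can then evaluate a placement in the next layer in time $O^*((3w)^k)$. Indeed, by (D1), its set of realizations is the union of those of at most $w^k$ placements in the current layer. In the first layer, evaluation is trivial. In the last layer, evaluating the at most $w^k$ placements with domain $S'$ solves the problem. It remains to build a table for a layer in which we can already evaluate.

\medskip\noindent\emph{Candidates.}
A placement $\psi$ of $t$ steps is a \emph{cluster at} a user $x$ if some walk along at most $2t$ links starts at $x$ and meets every cell used by $\psi$. By (D2), these walks give at most $2w^{2t}$ sequences of cells, and each sequence has at most $3k$ entries. There are at most $k^t$ domains. So there are at most $(6w^2k^2)^t$ clusters of $t$ steps at $x$. We can list them, because the sequences for length $\ell$ from $x$ are obtained from the sequences for length $\ell-1$ from the neighbours of $x$.

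We generate \emph{candidates} by two rules.
\begin{enumerate}
\item[(i)] Every cluster at any user is a candidate.
\item[(ii)] Let $\phi$ be a realizable candidate, and let $\psi$ be a cluster at a user in the image of $\opt(\phi)$. If their domains are disjoint, then $\phi\cup\psi$ is a candidate.
\end{enumerate}
A derivation is specified by the first user, the sizes of the clusters, one step for each use of~(ii), and the clusters themselves. So there are at most $n\cdot2^k\cdot k^k\cdot(6w^2k^2)^k$ derivations. We store candidates without repetition, evaluate them, and put the realizable ones in the table. This takes time $O^*((wk)^{O(k)})$.

If no link joins different cells, every candidate uses a single cell. There are then at most $n2^k$ candidates, each with at most $k2^k$ extensions, and the time is $O^*(w^{O(k)})$.

\medskip\noindent\emph{Every prime placement is a candidate.}
Let $\phi$ be prime, with domain $T$. Define a graph $H$ on $T$ in which distinct steps $s,s'$ are adjacent unless $P(s,s')$ is the default of $(\phi(s),\phi(s'))$ and $P(s',s)$ is the default of $(\phi(s'),\phi(s))$. Say that two users \emph{touch} if they are equal or linked. A realization of a restriction of $\phi$ sends adjacent steps to touching users.

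Let $T'$ be a component of $H$, let $\pi$ realize $\phi|_{T'}$, and let $x$ touch a user in the image of $\pi$. This image, together with $x$, is connected by links and has at most $|T'|+1$ users. Walking around a spanning tree shows that $\phi|_{T'}$ is a cluster at $x$. In particular, $\phi|_{T'}$ is a candidate by~(i).

Now suppose that $\phi|_K$ is a candidate, where $K\ne T$ is a union of components of $H$. Let $\alpha=\opt(\phi|_K)$ and $\beta=\opt(\phi|_{T\setminus K})$. If no user of $\alpha$ touched a user of $\beta$, all labels between them would be defaults. These agree with $P$, since $H$ has no edge leaving $K$. Then $\alpha\cup\beta$ would realize $\phi$, contrary to primality.

So some $\alpha(s)$ touches some $\beta(s')$. Let $T'$ be the component containing $s'$. As shown above, $\phi|_{T'}$ is a cluster at $\alpha(s)$, and hence $\phi|_{K\cup T'}$ is a candidate by~(ii). By induction, $\phi$ is a candidate.
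\end{proof}

\subsection{Computing the Pareto front}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
We list the patterns of partial plans on the first $t$ steps, for $t=1,\dots,k$. Each pattern on $t-1$ steps has at most $|\Lambda|^{2k}$ extensions to a matrix on $t$ steps, and we test each extension by Lemma~\ref{lem:pattern} with zero costs. Every list has at most $N_k$ entries.

Let $P$ be the pattern of a plan. For each step $s$, it determines the set $T_s$ of steps that receive the same user as $s$. Put $\gamma(s,u)=\omega(T_s,u)/|T_s|$. Every plan $\pi$ with pattern $P$ has $\omega_A(\pi)=\sum_s\gamma(s,\pi(s))$. So Lemma~\ref{lem:pattern} finds a plan $\pi_P$ that minimizes $\omega_A$ among these plans.

We finish as in~\cite{CGKW}. All plans with pattern $P$ have the same value of $\omega_C$, so $\pi_P$ is at least as good as each of them in both objectives. Sort the plans $\pi_P$ lexicographically by $(\omega_C,\omega_A)$, and keep those whose value of $\omega_A$ is smaller than that of all earlier plans. The result is a Pareto front.
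\end{proof}

\section{Computing a decomposition}\label{sec:decomp}

We prove Lemma~\ref{lem:decomp} in two stages. First we describe $\tau$ by a sparse auxiliary graph. Then we select vertices of this graph whose removal leaves few essentially different walks. For now, assume that we know an integer $g$ with $N_j\le g^j j!$ for all $j$. We remove this assumption at the end.

\subsection{A tree of groups}

For $A\subseteq U$, write $u\equiv_A v$ if $\tau(a,u)=\tau(a,v)$ for all $a\in A$. Note that $\equiv_U$ is equality.

\begin{lemma}\label{lem:classes}
If $A\ne\emptyset$, then $\equiv_A$ has at most $4gL|A|$ classes.
\end{lemma}

\begin{proof}
Let there be $Q$ classes, choose one user from each, and put $j=(L+1)|A|$. Consider the $j$-tuples that list $A$ in a fixed order and continue with any $L|A|$ chosen users, repetitions allowed. Their patterns are distinct, so $Q^{L|A|}\le N_j\le(gj)^j$. That is, $Q^L\le(gj)^{L+1}$. Multiplying by $Q\le2^{L+1}$ and taking roots gives $Q\le2gj\le4gL|A|$.
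\end{proof}

Consider sets $U=A_0\supseteq A_1\supseteq\dots\supseteq A_L$. A \emph{group of level $i$} is a class of $\equiv_{A_i}$. Groups of different levels are regarded as different even if they are equal as sets. The \emph{children} of a group $G$ of level $i\ge1$ are the groups of level $i-1$ that it contains.

For such a group $G$, a user $x$ and a label $a$, let $s_a$ be the number of children of $G$ that contain some $y$ with $\tau(x,y)=a$. Define
\[
e(x,G)=\sum_a s_a-\max_a s_a.
\]
Put $D=8gL^3$.

\begin{lemma}\label{lem:tree}
In polynomial time we can find such sets with $A_L=\emptyset$ and
\begin{equation}\label{eq:excess}
\sum_{G\text{ of level }i}e(x,G)\le D\qquad\text{for all $x\in U$ and $i\in[L]$.}
\end{equation}
\end{lemma}

\begin{proof}
Start with $A_1=\dots=A_L=\emptyset$. While~\eqref{eq:excess} fails for some $x$ and $i$, add $x$ to $A_1,\dots,A_i$. We call this a \emph{repair at level $i$}. The sum in~\eqref{eq:excess} is zero if $x\in A_i$, so there are at most $nL$ repairs. Let $p_i$ be the number of repairs at level $i$.

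Fix $i$. Let $\Psi$ be the sum of $s\log_2 s$ over the groups of level $i$, where $s$ is the number of children of the group. Initially $\Psi$ is at most $L$ times the number of groups of level $i-1$. We view each repair, at any level, as first refining level $i-1$ and then refining level $i$. Either refinement may be trivial.

In the first refinement, each additional child raises $\Psi$ by at most $\log_2 n+\log_2 e\le L$. If the repair adds $x$ to $A_i$, the second refinement replaces each group $G$, which now has $s=\sum_a s_a$ children, by groups with $s_a$ children. This lowers $\Psi$ by
\[
\sum_{a:\,s_a>0} s_a\log_2(s/s_a)\ge e(x,G),
\]
because every $s_a$ other than a largest one is at most $s/2$. So the second refinement never raises $\Psi$, and it lowers $\Psi$ by more than $D$ in a repair at level $i$.

Since $\Psi\ge0$, it follows that $Dp_i$ is at most $L$ times the final number of groups of level $i-1$. By Lemma~\ref{lem:classes}, the final sets satisfy $p_i\le|A_{i-1}|/(2L)$. This also holds if $A_{i-1}=\emptyset$, as then $p_i=0$. Therefore $|A_i|\le p_i+\dots+p_L\le|A_{i-1}|/2$, and $|A_L|\le n/2^L<1$.
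\end{proof}

Fix these sets. The groups form a tree whose root is $U$ and whose leaves are the singletons of level $0$. It has at most $nL\le4^{L-1}$ non-root groups. We write $G^+$ for the parent of $G$.

A \emph{system of representatives} $r$ selects a user $r(G)\in G$ from each group. A user $x$ \emph{crosses} a non-root group $G$ under $r$ if $\tau(x,r(G))\ne\tau(x,r(G^+))$.

\begin{lemma}\label{lem:reps}
In polynomial time we can find systems of representatives $r_1,\dots,r_L$ and an index $\iota(x)\in[L]$ for each user $x$, such that $x$ crosses at most $4DL$ groups under $r_{\iota(x)}$.
\end{lemma}

\begin{proof}
It suffices to find, for a given $Y\subseteq U$, a system that works for at least half of $Y$. Repeating this $L$ times deals with all users.

Let $G$ be a group with $s\ge1$ children. For each $x\in Y$, fix a label $a$ that maximizes $s_a$. Call a child \emph{deviant} for $x$ if it contains some $y$ with $\tau(x,y)\ne a$. At most $e(x,G)$ children are deviant for $x$. So some child $G'$ is deviant for at most $\frac1s\sum_{x\in Y}e(x,G)$ users of $Y$. Working upwards from the leaves, put $r(G)=r(G')$.

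If $G'$ is not deviant for $x$, then $x$ crosses only deviant children of $G$. Otherwise $x$ crosses at most $s$ children. Hence the users of $Y$ cross children of $G$ at most $2\sum_{x\in Y}e(x,G)$ times in total. By~\eqref{eq:excess}, the sum over all $G$ is at most $2DL|Y|$. So at least half of $Y$ cross at most $4DL$ groups each.
\end{proof}

Put $\theta(x,G)=\tau(x,r_{\iota(x)}(G))$. Let $\Gamma$ be the bipartite graph on users and non-root groups in which $x$ is adjacent to $G$ if $x\in G$ or $\theta(x,G)\ne\theta(x,G^+)$. Every user has degree at most $d=5DL$ in $\Gamma$.

A \emph{hub set} is a set $Z$ of groups that includes the root. Let $\hub_Z(x)$ be the lowest group in $Z$ containing $x$. The \emph{$Z$-profile} of $x$ consists of $\hub_Z(x)$ and the labels $\theta(x,G)$ for all $G\in Z$.

\begin{lemma}\label{lem:profile}
Let $Z'\subseteq Z$ be hub sets.
\begin{enumerate}
\item[(a)] The $Z$-profile of a user determines its $Z'$-profile. If $|Z\setminus Z'|=1$, each $Z'$-profile comes from at most $2|\Lambda|$ $Z$-profiles.
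\item[(b)] If users $x$ and $y$ have no common neighbour in $\Gamma$ outside $Z$, then $\tau(x,y)=\theta(x,\hub_Z(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The group $\hub_{Z'}(x)$ is the first member of $Z'$ on the path from $\hub_Z(x)$ to the root. If $Z=Z'\cup\{G\}$, the $Z$-profile adds only the label $\theta(x,G)$ and whether $\hub_Z(x)=G$.

(b) Follow the path from the leaf $\{y\}$ to $\hub_Z(y)$. Each group $G$ on it, other than the last, is outside $Z$ and adjacent to $y$. So it is not adjacent to $x$, and $\theta(x,G)=\theta(x,G^+)$. Finally, $\theta(x,\{y\})=\tau(x,y)$.
\end{proof}

\subsection{Counting routes}

A \emph{route of $\ell$ hops} is a walk $x_0,G_1,x_1,\dots,G_\ell,x_\ell$ in $\Gamma$ that starts at a user. Its \emph{$Z$-trace} is the sequence of $Z$-profiles of $x_1,\dots,x_\ell$.

The next lemma is the core of the proof. If there are many routes with different traces and they are spread thinly over the groups, then a large selection of them can be read off from the pattern of a comparatively short tuple. This would force too many patterns.

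\begin{lemma}\label{lem:count}
There is an absolute integer constant $c_0$ such that the following holds for $w=(gkL)^{c_0}$. Let $Z$ be a hub set. For each $a\in[q]$, let $\mathcal F_a$ be a family of $w^{\ell_a}$ routes with distinct $Z$-traces, all starting at the same user $y_a$ and having $\ell_a\in[2k]$ hops. Suppose that, for every group $G$,
\begin{equation}\label{eq:load}
\sum_{a=1}^q\frac{|\{R\in\mathcal F_a: R\text{ visits }G\}|}{|\mathcal F_a|}\le2.
\end{equation}
Then $\ell_1+\dots+\ell_q\le|Z|/(8L)$.
\end{lemma}

\begin{proof}
Let $M=\sum_a\ell_a$, and suppose that $|Z|<8LM$. Put $\kappa=L^3$ and $m=\kappa M$. A \emph{sample} consists of a sequence of $\kappa$ routes from each family, repetitions allowed. There are $w^m$ samples, and each has $m$ hops in total.

Call a sample \emph{light} if each group is visited by at most $4\kappa$ of its routes. In a uniformly random sample, the number $V$ of routes visiting a given group is a sum of independent indicators. Its mean is at most $2\kappa$ by~\eqref{eq:load}. Thus $\mathbb E[2^V]\le e^{2\kappa}$, and
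\[
\Pr[V\ge4\kappa]\le(e^2/16)^\kappa\le2^{-\kappa}\le4^{-L}.
\]
By a union bound, at least $w^m/2$ samples are light.

\medskip\noindent\emph{The users of a sample.}
For a light sample, let $B$ consist of the following users.
\begin{itemize}
\item The \emph{anchors}: the users $y_a$, and the users $r_h(G)$ for $h\in[L]$ and $G\in Z$. They do not depend on the sample. There are at most $M+L|Z|\le9m/L\le3m$ of them.
\item The other users on the sampled routes. There are at most $m$ of them.
\item The \emph{witnesses} $r_{\iota(x)}(G)$ and $r_{\iota(x)}(G^+)$, for each edge $xG$ of $\Gamma$ traversed by a sampled route. There are at most $4m$ of them.
\end{itemize}
So $|B|\le8m$.

Next we choose a set $B'$, breaking ties by a fixed rule. Start with $B'=\emptyset$. For $i=L,L-1,\dots,0$, keep adding users of $A_i$ to $B'$ as long as an addition increases the number of classes of $\equiv_{B'}$ on $B$. Then $|B'|<|B|$, and:
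\begin{enumerate}
\item[(P1)] for each $i$, the relations $\equiv_{A_i}$ and $\equiv_{A_i\cap B'}$ agree on $B$;
\item[(P2)] the vectors $(\tau(v,u))_{u\in B}$ are different for different $v\in B'$.
\end{enumerate}
Here (P1) holds because $B'\subseteq A_i$ at the end of stage $i$. Property (P2) holds because a user whose vector is already present would split no class. Let $X=B\cup B'$ and $N=|X|\le16m$.

\medskip\noindent\emph{The record.}
Let $\sigma:[N]\to X$ be any bijection. We call the elements of $[N]$ \emph{positions}. We shall describe the sample and $\sigma$ to a decoder who knows the organization, the tree, the systems $r_h$, the indices, $Z$ and the families. The record consists of the pattern of $\sigma$ and five further items. In counting them we use the fact that a set of size at most $bt$, where $b\ge1$, has at most $(eb)^t$ subsets of size at most $t$.
\begin{enumerate}
\item[(R1)] The position of each anchor. There are at most $n^{9m/L}\le2^{9m}$ possibilities.
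\item[(R2)] For each position: whether its user $x$ is in $B$, the index $\iota(x)$, and the largest $i$ with $x\in A_i$. There are at most $(2L^2)^{16m}$ possibilities.
\end{enumerate}
By (P1), the pattern and (R2) show which positions of $B$ lie in a common group of level $i$, for each $i$. So the decoder can represent each group that meets $B$ by its level and its set of positions of $B$. The decoder also knows the parent of each such group in this representation.
\begin{enumerate}
\item[(R3)] For each witness $r_h(G)$ listed above, the triple consisting of its position, $h$ and the level of $G$. This is a set of at most $4m$ out of at most $32mL^2$ triples. There are at most $(8eL^2)^{4m}$ possibilities.
\end{enumerate}
Define a bipartite graph $\Gamma'$ on $B$ and the non-root groups meeting $B$. Join $x$ to $G$ if $x\in G$. Also join them if (R3) identifies both $r_{\iota(x)}(G)$ and $r_{\iota(x)}(G^+)$ and the labels from $x$ to these two users differ. The decoder can construct $\Gamma'$ in terms of positions. It is a subgraph of $\Gamma$, so it has at most $8md$ edges. It contains every traversed edge.
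\begin{enumerate}
\item[(R4)] The set of traversed edges, as a set of at most $2m$ edges of $\Gamma'$. There are at most $(4ed)^{2m}$ possibilities.
\end{enumerate}
In the graph of traversed edges, users have degree at most $d$. Groups have degree at most $16k\kappa$, because the sample is light and each route traverses at most $4k$ edges.
\begin{enumerate}
\item[(R5)] The sampled routes in order, each given hop by hop in this graph, starting from the position of its anchor. There are at most $(16k\kappa d)^m$ possibilities.
\end{enumerate}
For a given pattern, there are therefore at most $K^m$ records, where
\[
K=2^9(2L^2)^{16}(8eL^2)^4(4ed)^2\cdot16k\kappa d=(gkL)^{O(1)}.
\]
Note that $K$ does not depend on $w$.

\medskip\noindent\emph{Decoding.}
Item (R5) gives each route in terms of positions. The decoder can compute the $Z$-profile of the user $x$ at any position of $B$. Indeed, for $G\in Z$, the label $\theta(x,G)$ is the entry of the pattern from $x$ to the anchor $r_{\iota(x)}(G)$. Also, $x\in G$ exactly when $x$ and the anchor $r_1(G)$ share a group at the level of $G$. So the decoder learns the $Z$-trace of each route. Traces within a family are distinct, and hence the sample is determined. In turn, it determines $B$ and $B'$.

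The positions of the anchors and of the users on the routes are known from (R1) and (R5). For each traversed edge $xG$, the representations of $G$ and $G^+$ are known, so (R3) gives the positions of its witnesses. Thus every user of $B$ is located. By (P2), the pattern now locates the users of $B'\setminus B$. So the record determines $\sigma$ as well.

\medskip\noindent\emph{Conclusion.}
Suppose that $t_N$ light samples have $|X|=N$. Each has $N!$ bijections $\sigma$, and all the resulting records are different. Hence $t_N\,N!\le g^N N!\,K^m$. Summing over $N\le16m$ gives
\[
w^m/2\le16m\,g^{16m}K^m,
\]
and so $w\le32g^{16}K$. Since $gkL\ge3$, this is false for a sufficiently large absolute constant $c_0$.
\end{proof}

We take $c_0\ge2$, so that $w\ge4g^2\ge2|\Lambda|$.

\subsection{Choosing the hubs}

\begin{lemma}\label{lem:hubs}
In time $O^*(w^{2k})$ we can find hub sets $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_{2L}$ with the following properties. The set $Z_0$ contains all groups, and $Z_{2L}$ contains only the root. For all $j\in[2L]$, $x\in U$ and $\ell\in[2k]$, the routes of $\ell$ hops from $x$ that avoid $Z_j$ have at most $w^\ell$ different $Z_{j-1}$-traces.
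\end{lemma}

\begin{proof}
Initially, $Z_1,\dots,Z_{2L}$ contain only the root, and each group $G$ has a \emph{load} $\lambda_j(G)=0$ for each $j\in[2L]$. While the bound on traces fails for some $j$, $x$ and $\ell$, perform the following \emph{round of type $j$}.
\begin{enumerate}
\item Choose a family $\mathcal F$ of $w^\ell$ routes of $\ell$ hops from $x$ that avoid $Z_j$ and have distinct $Z_{j-1}$-traces.
\item For each group $G$, increase $\lambda_j(G)$ by the fraction of routes in $\mathcal F$ that visit $G$.
\item Add each group with $\lambda_j(G)\ge1$ to $Z_1,\dots,Z_j$.
\end{enumerate}
A load increases only while it is below $1$, and then by at most $1$. So all loads stay below $2$. A round adds between $1$ and $\ell$ to the total load. Hence there are at most $4nL^2$ rounds.

To look for a failure for a given $j$, we compute the traces from all users for $\ell=1,2,\dots$, keeping one route for each trace. The traces for $\ell$ hops are obtained by putting one hop in front of those for $\ell-1$ hops. We stop at the first $\ell$ for which the bound fails. No list then has more than $nw^{2k-1}$ entries, so the running time is as claimed.

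It remains to prove that $Z_{2L}$ contains only the root. From now on, $Z_j$ denotes the final set. Let $M_j$ be the sum of $\ell$ over the rounds of type $j$. Hub sets only grow, so by Lemma~\ref{lem:profile}(a) the routes chosen in each such round still have distinct $Z_{j-1}$-traces. The bound on the loads gives~\eqref{eq:load}. Lemma~\ref{lem:count} yields $M_j\le|Z_{j-1}|/(8L)$.

Let $z_j=|Z_j|-1$. For $j\ge1$, each non-root group in $Z_j$ has $\lambda_{j'}(G)\ge1$ for some $j'\ge j$. Therefore
\[
z_j\le M_j+\dots+M_{2L}\le\frac{z_{j-1}+1}{4}.
\]
As these are non-negative integers, $z_j\le z_{j-1}/2$. Since $z_0<4^L$, we get $z_{2L}=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Remove groups one at a time from $Z_0$, passing through $Z_1,\dots,Z_{2L}$. This gives at most $nL+1$ hub sets. For each such set $Z$, let the cells be the classes of users with equal $Z$-profiles. Link two distinct users if they have a common neighbour in $\Gamma$ outside $Z$. By Lemma~\ref{lem:profile}(b), this is a layer.

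The first layer has singleton cells, since $Z_0$ contains all leaves. The last has at most $|\Lambda|$ cells. Together with Lemma~\ref{lem:profile}(a) and $2|\Lambda|\le w$, this gives (D1).

For (D2), choose $j$ with $Z_j\subseteq Z\subseteq Z_{j-1}$. A walk along $\ell$ links gives a route of $\ell$ hops through the same users that avoids $Z_j$. The starting user and the $Z_{j-1}$-trace of this route determine the cells of the walk. So (D2) follows from Lemma~\ref{lem:hubs}.

Finally, suppose that the growth is unknown. We run the construction with $g=1,2,4,\dots$ and accept the first run in which $A_L=\emptyset$, the set $Z_{2L}$ contains only the root, and $2|\Lambda|\le w$. The bound on $N_j$ was used only to prove these three facts. In particular, the time bounds hold for every guess, and an accepted run gives a valid decomposition. Some guess smaller than twice the growth is accepted.
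\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For organizations described by unary and binary relations, a bound on the number of patterns is enough to compute a Pareto front efficiently. The symmetry of UI constraints is not needed. As in~\cite{CGKW}, the front also solves the problems of minimizing a non-negative linear combination of the objectives and of minimizing one objective subject to a bound on the other.

The constant in the exponent of Theorem~\ref{thm:main} is large, and we have not implemented the algorithm. We do not know whether time $O^*(k!\,(2g)^{O(k)})$ is possible in every organization. It would also be interesting to allow relations of higher arity on the users, such as the relation that names the lowest common manager of two employees.

\appendix

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}
(a) By~\cite[Theorem~2]{CGKW}, there are instances with $k$ steps and UI constraints whose Pareto front has $\Bell_k$ plans. Their growth is $1$.

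To obtain $g^k$ plans, let $U=\{0,\dots,g-1\}$ and $S=\{0,\dots,k-1\}$, and give all ordered pairs of users different labels. Then $N_j=g^j$, the growth is $g$, and every constraint is invariant. Put $\omega(T,u)=\sum_{s\in T}ug^s$. The $g^k$ plans have different values of $\omega_A$, all between $0$ and $g^k-1$. Take a single constraint of weight $g^k-1-\omega_A(\pi)$. Then every plan is Pareto optimal.

Finally, $\max\{g^k,\Bell_k\}\ge(g^k\Bell_k)^{1/2}=2^{\Omega(k\log(gk))}$. The two kinds of instance have sizes $2^{O(k)}$ and $(gk)^{O(1)}$, respectively, so a polynomial factor in the running time cannot account for their Pareto fronts.

\medskip
(b) Fix an integer $r>2/\varepsilon$. The family consists of all graphs obtained from a simple graph by placing $r$ new vertices on each edge.

Consider a $j$-tuple of users and the subgraph that they induce. This subgraph contains at most $j/r$ complete subdivided edges, and each of its cycles is made of such paths. Deleting one edge from each of these paths leaves a forest, which we root. The pattern is determined by the deleted edges and by one pointer for each position. The pointer gives either an earlier position with the same user, or the position of the parent in the forest, with roots pointing to themselves. Hence $N_j\le(2j)^j j^{2j/r}$. This is at most $j^{(1+\varepsilon)j}$ for all $j$ beyond a bound that depends only on $\varepsilon$ and $r$.

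We reduce from the W[1]-hard problem of deciding whether a graph $H$ has a clique on $h$ vertices. The organization is the subdivision of $H$. The steps are the $k=h+r\binom h2$ vertices of the subdivision of the complete graph $K_h$. The original vertices of $K_h$ may be assigned only to original vertices of $H$, and the other steps only to new vertices. The constraints require distinct users for distinct steps and adjacent users for adjacent steps. They are invariant.

A path between two original vertices whose interior consists of $r$ new vertices is a subdivided edge. So an authorized plan satisfying all constraints exists if and only if $H$ has a clique on $h$ vertices.
\end{proof}

\end{document}
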